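\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\arxiv}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title[A pigeonhole proof of the bit-size bound]{A pigeonhole proof of the optimal bit-size bound for stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Skomra proved that the stationary distribution of an irreducible $n \times n$ stochastic matrix with rational entries has a common denominator of size at most $\min\{nD, nM^{n-1}\}$. Here $M$ is the lowest common denominator of all the entries and $D$ is the product of the lowest common denominators of the rows. His proof rests on the Markov chain tree formula. We obtain the same bound in a few lines, without trees or determinants, by applying the pigeonhole principle to a rotor walk. The method also gives his bound on the absorption probabilities of finite chains with rational transition probabilities.
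\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be an irreducible stochastic matrix with rational entries. How large can the lowest common denominator of its stationary distribution be? Skomra~\cite{skomra} answered this question with an asymptotically optimal bound. The purpose of this note is to prove his bound by a direct count: a deterministic imitation of the chain must repeat itself, and the number of steps between two repetitions is a common denominator.

\subsection{Context and motivation}
Several algorithms for stochastic mean payoff games compute an approximation of the value and then round it. The precision they need is dictated by the denominators that can occur in the Markov chains induced by positional strategies. Estimates based on the Hadamard inequality appear in \cite[Lemma~4.10]{agh} and \cite[Lemma~6]{begm}. The sharper estimate of \cite{skomra} is used in the analysis of value iteration in \cite{agks18,agks22}.

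The proof in \cite{skomra} starts from the Markov chain tree formula \cite[Lemma~3.2]{catoni}, which expresses the stationary distribution through weighted spanning trees. It then clears the denominators of the tree weights and shows that the trees with a given root have total weight at most one. Absorption probabilities are treated with a similar formula for forests. Auger, Badin de Montjoye, and Strozecki \cite[Theorem~23]{abs} independently bounded absorption probabilities by means of the matrix tree theorem. In each case, most of the work lies in the exact formula being quoted.

We use instead the \emph{rotor walk} of Priezzhev, Dhar, Dhar, and Krishnamurthy~\cite{pddk}, in which each state sends a token to its successors in a fixed cyclic order. Its connection with stationary distributions is known. Holroyd and Propp \cite[Section~1.7]{hp} remark that a rotor walk on a finite set is eventually periodic, with an exponential bound on the period, and that its visit frequencies form a stationary distribution. Pham~\cite{pham} and T\'othm\'er\'esz~\cite{toth} compute the exact period on a strongly connected graph and express it in terms of spanning trees. Our count of arrivals and departures is the opening step of the proof of \cite[Theorem~2.1]{toth}. What we add is the observation that the exact period is not needed: the trivial bound on it, together with one cancellation, already gives Skomra's theorem in full. To our knowledge, this deduction has not been recorded before.

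\subsection{Main results}
Throughout, $P$ is a stochastic matrix with rational entries, indexed by $[n] = \{1,\dots,n\}$, and distributions are row vectors. We write $M_i$ for the lowest common denominator of row $i$ and $M$ for that of the whole matrix, and we set $D = M_1 \cdots M_n$. Our main result is a new proof of the following statement.

\begin{theorem}[{\cite[Theorem~1.1]{skomra}}]\label{thm:stationary}
If $P$ is irreducible, then its stationary distribution $\pi$ is rational, and the lowest common denominator of $\pi_1,\dots,\pi_n$ is at most $\min\{nD, nM^{n-1}\}$.
\end{theorem}

Besides the pigeonhole principle, the proof uses only the uniqueness of $\pi$. The application to games concerns the \emph{gain} of a reward vector $r \in \Z^n$, defined by $\chi = \lim_{N \to \infty} \frac1N \sum_{t=0}^{N-1} P^t r$. It does not require irreducibility.

\begin{corollary}[{\cite[Corollary~1.2]{skomra}}]\label{cor:gain}
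If all the coordinates of $\chi$ are equal to the same number $\eta$, then $\eta$ is rational and its denominator is at most $\min\{nD, nM^{n-1}\}$.
\end{corollary}

The optimality of Theorem~\ref{thm:stationary} is shown in \cite[Proposition~3.2]{skomra} along a sequence of values of $M$ built from primes and factorials. In Proposition~\ref{pr:optimal} we note that the classical success-run chain has denominator exactly $M^n - (M-1)^n$ for all $n, M \ge 2$. For fixed $n$, this is asymptotic to $nM^{n-1}$ as $M \to \infty$.

The same count applies to absorption probabilities. Let $C_1,\dots,C_p$ be the recurrent classes of the chain, let $T$ be its set of transient states, and set $D_T = \prod_{i \in T} M_i$. Write $\psi(i,C_\ell)$ for the probability of reaching $C_\ell$ from $i$.

\begin{theorem}[{\cite[Theorem~1.3]{skomra}}]\label{thm:absorption}
The probabilities $\psi(i,C_\ell)$, for $i \in [n]$ and $\ell \in [p]$, are rational and have a common denominator that is at most $\min\{D_T, M^{n-2}\}$.
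\end{theorem}

Computing absorption probabilities by feeding in tokens until a configuration recurs is an idea of Engel~\cite{engel}. Its rotor version with one source is studied in \cite{glpz}, and the telescoping sum in our proof is a special case of the one behind \cite[Proposition~13]{hp}. We use several sources at once in order to get one denominator for all initial states.

We do not revisit the two other estimates of \cite{skomra}. The bound on nonconstant gains is deduced there from Theorems~\ref{thm:stationary} and~\ref{thm:absorption}, and the bound on bias vectors does not use the tree formula.

\subsection{Organization of the paper}
Section~\ref{sec:rotors} defines rotors and Section~\ref{sec:facts} recalls the standard facts that we need about Markov chains. Theorem~\ref{thm:stationary}, its corollary, and its optimality are proved in Section~\ref{sec:stationary}, and Theorem~\ref{thm:absorption} is proved in Section~\ref{sec:absorption}.

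\section{Preliminaries}

\subsection{Rotors}\label{sec:rotors}
For each state $i$, choose a common denominator $d_i \ge 1$ of row $i$, not necessarily the lowest one. Write down a cyclic list of length $d_i$ in which each state $j$ occurs $d_iP_{ij}$ times, and place a pointer on one of its entries. The list and its pointer form the \emph{rotor} at $i$. A token located at $i$ makes a \emph{move} by going to the state under this pointer, after which the pointer advances by one entry. The other pointers stay where they are.

\begin{lemma}\label{le:turns}
Suppose that a finite sequence of moves, made by one or several tokens, brings every pointer back to where it started. If $x_i$ denotes the number of moves from $i$, then $d_i$ divides $x_i$, and exactly $x_iP_{ij}$ moves go from $i$ to $j$.
\end{lemma}
\begin{proof}
The pointer at $i$ has made a whole number $x_i/d_i$ of full turns, and each full turn sends $d_iP_{ij}$ moves to $j$.
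\end{proof}

\subsection{Standard facts about Markov chains}\label{sec:facts}
An irreducible chain has at most one stationary distribution. We recall the reason. Let $y \ge 0$ satisfy $yP = y$. If $y_j = 0$ and $P_{ij} > 0$, then $y_i = 0$, so by irreducibility $y$ is either zero or strictly positive. Two stationary distributions $\pi, \pi'$ are therefore positive. Taking $y = \pi' - c\pi$ with $c = \min_i \pi'_i/\pi_i$ then gives $\pi' = c\pi$, and hence $c = 1$.

For Theorem~\ref{thm:absorption} we also use two facts that hold in every finite chain. First, a recurrent state can be reached from every state. Second, conditioning on the first step shows that the vectors $h(i) = \bigl(\psi(i,C_1),\dots,\psi(i,C_p)\bigr) \in \R^p$ satisfy
\begin{equation}\label{eq:harmonic}
h(i) = \sum_{j} P_{ij}h(j) \quad \text{for } i \in T \, ,
\end{equation}
while $h(i)$ is a standard basis vector, and so belongs to $\Z^p$, for $i \notin T$.

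\section{Proofs of the main theorems}

\subsection{Stationary distributions}\label{sec:stationary}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Let a single token move forever. Its location and the positions of the pointers can jointly take at most $nd_1 \cdots d_n$ values. By the pigeonhole principle, there is a stretch of $L$ consecutive moves, with
\[
1 \le L \le nd_1 \cdots d_n \, ,
\]
that brings the token and all the pointers back to where they were. Let $x_i$ be the number of moves from $i$ in this stretch, so that $\sum_i x_i = L$. The token enters each state $j$ as often as it leaves it, so Lemma~\ref{le:turns} gives
\[
\sum_i x_iP_{ij} = x_j \, .
\]
Thus $x/L$ is a stationary distribution, and $\pi = x/L$.

If we choose $d_i = M_i$ for all $i$, then $L \le nD$ is a common denominator of $\pi$. If we choose $d_i = M$ for all $i$, then $M$ divides every $x_i$ by Lemma~\ref{le:turns}, and so it divides $L$. Cancelling it leaves the common denominator $L/M \le nM^{n-1}$.
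\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Irreducibility served above only to identify $x/L$ with $\pi$. Hence every $P$ has a stationary distribution $\mu$ with a common denominator at most $\min\{nD, nM^{n-1}\}$. Since $\mu P^t = \mu$ for all $t$, we get $\eta = \mu\chi = \mu r$, and $r$ is an integer vector.
\end{proof}

Although the count above is crude, its leading constant cannot be improved for any fixed $n \ge 2$.

\begin{proposition}\label{pr:optimal}
For all integers $n, M \ge 2$, there is an irreducible $n \times n$ stochastic matrix with lowest common denominator $M$ and with $D = M^{n-1}$ such that every $\pi_i$, in lowest terms, has denominator
\[
M^n - (M-1)^n \ge n(M-1)^{n-1} \, .
\]
\end{proposition}
\begin{proof}
Put $P_{i,i+1} = 1 - 1/M$ and $P_{i1} = 1/M$ for $i < n$, and put $P_{n1} = 1$. This chain is irreducible, with $M_1 = \dots = M_{n-1} = M$ and $M_n = 1$. Stationarity gives $\pi_{i+1} = (1 - 1/M)\pi_i$ for $i < n$. Therefore $\pi_i = M^{n-i}(M-1)^{i-1}/S$, where
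\[
S = \sum_{i=1}^{n} M^{n-i}(M-1)^{i-1} = M^n - (M-1)^n \, .
\]
Each of the $n$ summands is at least $(M-1)^{n-1}$. Moreover, $S$ is coprime to both $M$ and $M-1$, so the fractions are in lowest terms.
\end{proof}

\begin{example}
For $n = 3$ and $M = 2$, give the states $1,2,3$ of this chain the lists $(1,2)$, $(1,3)$, and $(1)$, with each pointer on the first entry. A token starting at $1$ follows the path $1,1,2,1,1,2,3,1$, after which all the pointers are back in place. Thus $L = 7$ and $\pi = (4,2,1)/7$.
\end{example}

\subsection{Absorption probabilities}\label{sec:absorption}

\begin{proof}[Proof of Theorem~\ref{thm:absorption}]
If $p = 1$, then all the probabilities equal $1$ and the claim is trivial (note that $n = 1$ forces $M = 1$). Otherwise $|T| \le n-2$, so $D_T \le M^{n-2}$ and it suffices to prove the bound $D_T$.

Take $d_i = M_i$ and stop each token as soon as it leaves $T$. Every token does stop. If one did not, let $U \subset T$ be the nonempty set of states that it visits infinitely often. The rotors in $U$ make infinitely many full turns, so $i \in U$ and $P_{ij} > 0$ imply $j \in U$. No recurrent state could then be reached from $U$, which is impossible.

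Fix nonnegative integers $(a_i)_{i \in T}$ and let $v = \sum_{i \in T} a_ih(i)$. We claim that
\begin{equation}\label{eq:order}
tv \in \Z^p \quad \text{for some integer } 1 \le t \le D_T \, .
\end{equation}
A \emph{round} consists of releasing $a_i$ tokens from each $i \in T$, one at a time, and moving each until it stops. The pointers are never reset, and only those in $T$ move, so they have at most $D_T$ joint positions. Hence some $t$ consecutive rounds, with $1 \le t \le D_T$, bring all the pointers back. Add up $h(j) - h(i)$ over all the moves $i \to j$ of these rounds. By Lemma~\ref{le:turns} and \eqref{eq:harmonic}, the total is
\[
\sum_{i \in T} x_i \Bigl( \sum_j P_{ij}h(j) - h(i) \Bigr) = 0 \, .
\]
On the other hand, the sum telescopes along the path of each token, and each path ends at a state where $h$ is an integer vector. The total is therefore $z - tv$ for some $z \in \Z^p$, which proves \eqref{eq:order}.

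Taking $v = h(i)$ shows that each $h(i)$ is rational. The classes of these vectors in $\R^p/\Z^p$ thus generate a finite abelian group, whose exponent $q$ is the lowest common denominator of all the $\psi(i,C_\ell)$. A finite abelian group contains an element whose order equals its exponent. Since the generators have finite order, this element is represented by a vector $v$ of the form considered above, and \eqref{eq:order} gives $q \le D_T$.
\end{proof}

\end{document}
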